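# A trichotomy for the Total Least Squares with fixed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an infeasible system $Ax=b$ with rational data, and a zero-one pattern marking the coefficients of $[A,b]$ that may change, we seek a correction whose squared Frobenius norm meets a given budget. When the free coefficients form a submatrix, the Singular Value Decomposition solves the problem. Amaral and Barahona listed the other patterns as an open problem. We determine its complexity for every class of patterns that is closed under deleting and reordering equations and unknowns. If the patterns have bounded rank, the problem is solvable exactly in polynomial time. If their rank is unbounded but their nonsingular triangular submatrices have bounded order, it is strongly NP-hard and has a deterministic polynomial-time approximation scheme. In every other case it is NP-hard to approximate within any constant factor. For systems of inequalities, assuming P $\neq$ NP, we determine which of these classes admit an approximation scheme.

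## 1 Introduction

The coefficients of a linear model are seldom all equally open to revision. Some are measurements or estimates. Others express a definition, a conservation law or the absence of a variable from a constraint, and a correction that alters them has no meaning. To repair an inconsistent model we should therefore be able to prescribe, entry by entry, what may change.

Amaral and Barahona [AmBa05] formulated the correction problem with such a pattern. For equations with all coefficients free it is the Total Least Squares (TLS) problem, and a theorem of Demmel [Demm87] covers the case in which whole rows and columns are fixed. They pointed out that the TLS with any other fixed structure was open, and returned to systems with an unchangeable substructure in their conclusions.

We ask which structures can be handled efficiently, and answer this for every class of patterns closed under deleting and reordering equations and unknowns. Two parameters of the zero-one pattern decide the matter. Exact solvability is governed by its rank. Approximability is governed by its *height*, the largest order of a nonsingular triangular submatrix. The two differ widely: if one coefficient is fixed in each equation, the rank can be arbitrarily large while the height is at most two. In that case the problem is NP-hard, but the budget can be met to any fixed relative accuracy in polynomial time.

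The exact algorithm is a short application of a theorem of Grigoriev and Pasechnik. The main work is the approximation scheme for bounded height, which makes no assumption on the conditioning of the data or the size of the correction, and the proof that no other class is tractable unless P = NP.

Section 2 reviews earlier work. Section 3 formulates the problem and states the classification. Patterns of bounded rank are treated in section 4. Section 5 contains the approximation scheme, the hardness results and the case of inequalities. Conclusions and open questions are in section 6.

## 2 Work on corrections with fixed coefficients

Golub, Hoffman and Stewart [GHS87] solved the problem of lowering the rank of a matrix with some columns fixed. Demmel [Demm87] allowed the perturbation to occupy any submatrix, and Van Huffel and Zha [VHZh91] developed the corresponding restricted TLS. In our terms these results concern patterns of rank one.

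For general patterns there are local methods, such as those for the element-wise weighted TLS [MRPKV06], and a semidefinite relaxation that is exact when the noise is small [Cifu21]. A recent account of structured nearness problems is [NoPo26]. For inequalities, the problem with all coefficients free is studied in [AmBa05] and [MoHl21], and corrections that preserve zeros are computed by global optimization in [AFJS09].

Several neighbouring problems are known to be hard. Poljak and Rohn [PoRo93] proved this for the distance to singularity in the maximum norm, and Gillis and Glineur [GiGl11] for weighted approximation by a matrix of rank one. Razenshteyn, Song and Woodruff [RSW16] used the rank of the weight matrix, and its number of distinct rows, as parameters for weighted low rank approximation. Their running times are exponential in the target rank, which for the TLS is the number of unknowns.

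Our scheme uses three ideas from elsewhere. The height, under the name chain length, controls the multiplicative sparsification of weighted set systems in the work of Brakensiek and Guruswami [BrGu25], and Theorem 5.2 is in that spirit. The moment relaxation is that of Lasserre [Lass01]. Reweighting its solution until the covariance is small follows Barak, Raghavendra and Steurer [BRS11] and Barak, Kothari and Steurer [BKS17].

## 3 Problem formulation

Let $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, $d=n+1$ and $C=[A,-b]$, with rows $c_i$. A *pattern* is a matrix $E\in\{0,1\}^{m\times d}$ whose ones mark the free coefficients. We write $E_i=\{j:E_{ij}=1\}$. A correction is a real matrix $\Delta$, zero wherever $E$ is zero, such that $(C+\Delta)y=0$ for some $y=(x,1)$. Its cost is $\|\Delta\|_F^2$.

By the Cauchy-Schwarz inequality in each row, the least cost for a given $y$ is

$$\varphi(y)=\sum_{i=1}^m\frac{(c_iy)^2}{w_i(y)},\qquad w_i(y)=\sum_{j\in E_i}y_j^2, \tag{1}$$

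where $0/0=0$ and $a/0=\infty$ for $a>0$. When finite, it is attained by $\Delta_{ij}=-E_{ij}y_j(c_iy)/w_i(y)$.

The infimum of $\varphi$ need not be attained, so the input includes a rational *budget* $t>0$. We say that the budget *suffices* if $\varphi(y)\le t$ for some $y$ with $y_d=1$. The *exact problem* is to decide whether it suffices. A *$\beta$-approximation* returns, whenever the budget suffices, a rational $y$ with $y_d=1$ and $\varphi(y)\le\beta t$. An *approximation scheme* is a polynomial-time $(1+\eta)$-approximation for every fixed $\eta>0$. Numbers are written in binary, $L$ is the length of the input, and all algorithms are deterministic.

The *height* $h(E)$ is the largest length of a sequence of rows in which each support $E_i$ contains a column that lies in no earlier support. Equivalently, it is the largest order of a submatrix that, after reordering, is lower triangular with ones on the diagonal. If $E$ has $k$ distinct rows, then

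$$h(E)\le\operatorname{rank}E\le k\le2^{\operatorname{rank}E}. \tag{2}$$

The last inequality holds because a row is determined by its entries in a basis of columns.

A class of patterns is *hereditary* if it is closed under deleting and permuting rows, and under deleting and permuting columns other than the last.

**Theorem 3.1.** *Let $\mathcal E$ be a hereditary class, and consider the inputs with $E\in\mathcal E$.*

1. *If the rank is bounded on $\mathcal E$, the exact problem is solvable in polynomial time.*
2. *If the rank is unbounded and the height is bounded, there is an approximation scheme. The exact problem is strongly NP-hard, and no scheme runs in time polynomial in $L$ and $1/\eta$ unless P = NP.*
3. *If the height is unbounded, $m^{1-\epsilon}$-approximation is NP-hard for every fixed $\epsilon\in(0,1)$.*

Some examples follow. In a) and b), any number of whole rows and columns may also be fixed.

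a) If the fixed coefficients, or the free ones, form a union of $s$ submatrices, there are at most $2^s+1$ distinct rows. For constant $s$ we are in case 1.

b) If at most $s$ coefficients are fixed in each row, or at most $s$ in each column, the height is at most $s+1$. If no $s\times s$ block is entirely fixed, it is less than $2s$. For constant $s$ there is an approximation scheme.

c) Classes containing arbitrarily large diagonal or triangular patterns are in case 3.

## 4 The Total Least Squares with few types of rows

We use the following theorem [GrPa05]. Let $Q:\mathbb R^N\to\mathbb R^K$ have components of degree at most two, and let $p$ be a polynomial of degree $D$ in $K$ variables, all with integer coefficients. Then a set of algebraic points meeting every connected component of $\{z:p(Q(z))=0\}$ can be computed in time $(DN)^{O(K)}$ times a polynomial in the size of the coefficients.

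**Theorem 4.1.** *If $E$ has $k$ distinct rows, the exact problem is solvable in time $L^{O(k)}$. When the budget suffices, an algebraic solution is found in the same time.*

Proof - Group the equations by their row of $E$. For group $g$, let $R_g(y)$ be the sum of its squared residuals and $w_g(y)$ its common denominator. The budget suffices if and only if there are $y$ and $s_0,\dots,s_k$ with

$$R_g(y)=s_g^2\,w_g(y)\quad(g=1,\dots,k),\qquad\sum_{g=0}^ks_g^2=t,\qquad y_d^2=1.$$

This also accounts for zero denominators. Move all terms to one side and add the squares of the equations. The result is a polynomial of degree four in the $3k+2$ quadratic forms $R_g$, $w_g$, $s_g^2$ and $y_d^2$. After clearing denominators, the quoted theorem applies. $\diamondsuit$

The exponent has the right order. Under the Exponential Time Hypothesis (ETH), there is $c_0>0$ such that Subset Sum with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{c_0\nu})$. This follows from [IPZ01] and the standard reduction from 3-SAT.

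**Theorem 4.2.** *Under ETH there is $c>0$ such that, for all large $k$, the exact problem for patterns with at most $k$ distinct rows cannot be solved in time $O(L^{ck})$.*

Proof - Split a Subset Sum instance with target $T$ into $g$ groups of nearly equal size. Let $D_j$ be the diagonal matrix listing the subset sums of group $j$, and take an unknown vector $v_j$ and an unknown scalar $x_j$. For each $j$ and each $a\in\{0,1,2\}$ introduce new vectors of unknowns $p$ and $q$. Impose, with no free coefficient,

$$p=(1,(D_j-aI)v_j),\qquad q=(1,x_j-a),\qquad\sum_jx_j=T.$$

Add the equations $p=0$, free in the columns of $q$, and $q=0$, free in the columns of $p$. The pattern has $6g+1$ distinct rows.

Each pair $(j,a)$ costs $\|p\|^2/\|q\|^2+\|q\|^2/\|p\|^2\ge2$. So the budget $6g$ is met exactly when $\|(D_j-aI)v_j\|^2=(x_j-a)^2$ for all $j$ and $a=0,1,2$. Both sides are quadratic in $a$, so the identity then holds for all $a$. It is thus equivalent to $\|v_j\|=1$ and $D_jv_j=x_jv_j$. Hence the budget suffices if and only if $T$ is a subset sum. Since $L\le2^{O(\nu/g)}\operatorname{poly}(\nu)$, the result follows. $\diamondsuit$

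## 5 Patterns of unbounded rank

In sections 5.1 and 5.2, $h\ge1$ is an upper bound on the height and $\epsilon\le1/20$ is the reciprocal of an integer.

If the supports $E_i$ shatter a set of $s$ columns, then $E$ contains an identity matrix of order $s$. So the family of supports has Vapnik-Chervonenkis dimension at most $h$. We use two standard facts about such a family, valid for every probability measure $\nu$ on the columns and every $0<\delta\le1/2$.

**(F1)** There is a multiset of $O(h\delta^{-2}\log(h/\delta))$ columns whose proportion in each $E_i$ is within $\delta$ of $\nu(E_i)$ [VaCh71].

**(F2)** The family has a $\delta$-net of at most $(30/\delta)^h$ members for the distance $\nu(F\triangle F')$ [Haus95].

### 5.1 Estimating the denominators

We first bound the size of a nearly optimal solution. This step holds for every pattern.

**Theorem 5.1.** *If the budget suffices, there is a rational $y^*$ of size polynomial in $L$ and $\log(1/\epsilon)$, with $y^*_d=1$ and $\varphi(y^*)\le(1+\epsilon)t$.*

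Proof - Let $\varphi(y)\le t$ and $y_d=1$, and choose signs $\sigma_j$ with $\sigma_jy_j=|y_j|$. For each row with $w_i(y)>0$, let $j(i)$ maximize $|y_j|$ over $E_i$, and put

$$\rho_i=\frac{|c_iy|}{|y_{j(i)}|}\le\sqrt{dt},\qquad\rho_{ij}=\frac{|y_j|}{|y_{j(i)}|}\le1\quad(j\in E_i).$$

Then $\varphi(y)=\sum_i\big(\rho_i^2/\sum_j\rho_{ij}^2\big)$, and each denominator is at least one. Round the $\rho_i$ up and the $\rho_{ij}$ down to polynomially many binary places, so that this expression grows by at most $\epsilon t$. With the rounded values, consider the linear conditions

$$z_d=1,\qquad\sigma_jz_j\ge0,\qquad\sigma_jz_j\ge\rho_{ij}\sigma_{j(i)}z_{j(i)},\qquad|c_iz|\le\rho_i\sigma_{j(i)}z_{j(i)},$$

together with $c_iz=0$ for the rows with $w_i(y)=0$. Every solution has cost at most $(1+\epsilon)t$; note that a row with $z_{j(i)}=0$ costs nothing. The conditions hold at $y$ and have polynomial size, so they have a rational solution of polynomial size [GLS88]. $\diamondsuit$

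The numbers $w_i(y^*)$ may differ by exponential factors. Bounded height confines them to at most $h$ scales, and this lets us guess them all.

A *candidate* consists of at most $h$ sets of columns $U_l$ with rational numbers $W_l>0$, and a division of the rows into *rigid* and *soft* ones. Each soft row has a level $l(i)$ and a rational number $\omega_i$ such that

$$E_i\subseteq U_{l(i)},\qquad\omega_i\ge\frac{W_{l(i)}}{2h}. \tag{3}$$

A candidate defines an affine space, a quadratic form and a diagonal matrix $G\succeq0$ by

$$\mathcal A=\{y:y_d=1,\ c_iy=0\text{ for rigid }i\},$$

$$R(y)=\sum_{i\text{ soft}}\frac{(c_iy)^2}{\omega_i},\qquad y^TGy=\sum_l\frac1{2hW_l}\sum_{j\in U_l}y_j^2 .$$

**Theorem 5.2.** *A list of candidates can be computed in time $L^{\operatorname{poly}(h/\epsilon)}$ with the following property. If the budget suffices, then for one of them $y^*$ belongs to $\mathcal A$ and satisfies*

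$$1-y^TGy>0,\qquad w_i(y)-\omega_i>0\ \ (i\text{ soft}),\qquad(1+7\epsilon)t-R(y)>0. \tag{4}$$

Proof - Put $\mu(F)=\sum_{j\in F}(y_j^*)^2$ and $w_i=\mu(E_i)$. Scan the rows in nondecreasing order of $w_i$. Select a row whenever its support is not contained in the union of those already selected. At most $h$ rows are selected. Let $U_l$ be the union of the first $l$ selected supports, and for $E_i\neq\emptyset$ let $l(i)$ be the least $l$ with $E_i\subseteq U_l$. The first $l(i)$ selected rows come no later than row $i$ in the scan. Therefore

$$w_i\le\mu(U_{l(i)})\le h\,w_i. \tag{5}$$

Declare rigid the rows with $E_i=\emptyset$ or $\mu(U_{l(i)})=0$. They satisfy $c_iy^*=0$ because $\varphi(y^*)$ is finite. Discard the levels of mass zero.

For each remaining level, let $W_l$ be the integer power of $1+\epsilon$ with $W_l\le\mu(U_l)<(1+\epsilon)W_l$. Apply (F1), with $\delta=\epsilon/h$, to the normalized restriction of $\mu$ to $U_l$. For a row of level $l$, let $f_i$ be the proportion of the multiset lying in $E_i$, and set

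$$\omega_i=W_l\,(f_i-2\epsilon/h).$$

By (5), $\pi_i=w_i/\mu(U_l)\ge1/h$. Hence $(1-3\epsilon)\pi_i\le f_i-2\epsilon/h<\pi_i$. This gives (3), and also $(1-4\epsilon)w_i\le\omega_i<w_i$. It follows that

$$R(y^*)\le\frac{1+\epsilon}{1-4\epsilon}\,t<(1+7\epsilon)t.$$

Each level contributes less than $1/h$ to $y^{*T}Gy^*$, so all of (4) holds.

The candidate is determined by the selected rows, the discarded levels, the numbers $W_l$ and the multisets. By Theorem 5.1, each $W_l$ has $\operatorname{poly}(L,1/\epsilon)$ possible values. We enumerate all choices and keep those satisfying (3). $\diamondsuit$

### 5.2 An approximation scheme

A solution of (4) in $\mathcal A$ has cost less than $(1+7\epsilon)t$. However, (4) still has a nonconvex constraint for each soft row. We solve it approximately with the help of two preliminary theorems. The first satisfies the constraints on average, with small covariance. The second shows that all denominators are then close to their averages simultaneously.

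**Theorem 5.3.** *Let $\kappa\in(0,1)$ be the reciprocal of an integer, and take a candidate for which $y^*\in\mathcal A$ satisfies (4). In time $L^{\operatorname{poly}(h/\epsilon,1/\kappa)}$ one can compute a rational $\bar y\in\mathcal A$ and a rational matrix $V\succeq0$, with range in the direction space of $\mathcal A$, such that:*

1. *each left-hand side in (4) has nonnegative expectation for every random vector with mean $\bar y$ and covariance $V$;*
2. *$\|G^{1/2}VG^{1/2}\|_2\le\kappa$.*

Proof - Parametrize $\mathcal A$ by a subset of the coordinates, and regard all polynomials as functions on $\mathcal A$. The case of a single point is trivial. Write $\|y\|_G^2=y^TGy$ and $g_0=1-\|y\|_G^2$. Let $\mathcal P_r$ be the cone of polynomials $s_0+s_1g_0$, where $s_0$ and $s_1$ are sums of squares of degrees at most $2r$ and $2r-2$. Then $\mathcal P_r\mathcal P_{r'}\subseteq\mathcal P_{r+r'}$.

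Put $K=16/\kappa^2+1$. We seek a linear functional $\Lambda$ on the polynomials of degree at most $2K+2$, with $\Lambda(1)=1$. We require it to be nonnegative on $\mathcal P_{K+1}$, and on $g\mathcal P_K$ for each left-hand side $g$ in (4). These requirements are linear matrix inequalities in the values of $\Lambda$ on monomials.

The inequalities (4) hold on a cube in $\mathcal A$, centred at $y^*$, whose side is a rational of polynomial size. Averaging over this cube gives a rational functional for which all the matrices are positive definite. Thus the feasible set contains a ball of radius $2^{-B}$ within distance $2^B$ of the origin, where $B$ is polynomial in the size of the semidefinite system and in the size bound of Theorem 5.1. The ellipsoid method [GLS88] therefore finds an exactly feasible rational $\Lambda$.

We now construct $p_r\in\mathcal P_r$ with $\Lambda(p_r)=1$, starting from $p_0=1$. Given $p_r$ with $r\le K$, put

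$$\bar y=\Lambda(p_ry),\qquad V=\Lambda\big(p_r(y-\bar y)(y-\bar y)^T\big).$$

The conditions on $\Lambda$ give every assertion of the theorem except possibly item 2. They also give $\|\bar y\|_G^2\le\Lambda(p_r\|y\|_G^2)\le1$.

If item 2 fails, an approximate eigenvector yields a rational $v$ with $\|v\|_G\le1$ and $v^TGVGv\ge\kappa/2$. Since $\operatorname{tr}(GV)\le1$, the precision needed depends only on $G$, $d$ and $\kappa$. Let $a(y)=v^TGy$. The form $\|y\|_G^2-a(y)^2$ is positive semidefinite, so

$$1\pm a=\tfrac12(1\pm a)^2+\tfrac12\big(\|y\|_G^2-a^2\big)+\tfrac12g_0\in\mathcal P_1 .$$

As $|a(\bar y)|\le1$, the two polynomials

$$q_\pm(y)=1\pm\tfrac12\big(a(y)-a(\bar y)\big)=\tfrac12\big(1\pm a(y)\big)+\tfrac12\big(1\mp a(\bar y)\big)$$

also belong to $\mathcal P_1$, and $\Lambda(p_rq_\pm)=1$. The means associated with $p_rq_\pm$ are $\bar y\pm\frac12VGv$. By Cauchy-Schwarz, $\|VGv\|_G\ge v^TGVGv\ge\kappa/2$. So one of the two signs increases $\|\bar y\|_G^2$ by at least $\kappa^2/16$, and we take that product as $p_{r+1}$.

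Since $\|\bar y\|_G^2\le1$ throughout, this cannot happen $K$ times. Item 2 therefore holds at some step. $\diamondsuit$

Write $V=\sum_az_az_a^T$, with at most $d$ terms, and let

$$y=\bar y+\sum_a\xi_az_a, \tag{6}$$

where the $\xi_a$ are uniform signs, any $8h$ of which are independent. Such signs exist on an explicit sample space of $(2d)^{O(h)}$ points [ABI86]. The vector $y$ lies in $\mathcal A$ and has mean $\bar y$ and covariance $V$.

**Theorem 5.4.** *For the vector (6) and every level $l$,*

$$\mathbb E\max_{i:\,l(i)=l}\big|w_i(y)-\mathbb Ew_i(y)\big|\le200\,h^2\sqrt\kappa\;W_l .$$

Proof - Put $U=U_l$ and $Z=2hW_l$, so that $G_{jj}\ge1/Z$ for $j\in U$. By Theorem 5.3, the principal submatrix of $V$ on $U$ has norm at most $\kappa Z$, and the measure $\nu(j)=\mathbb Ey_j^2/Z$ on $U$ has total mass at most one.

For $F\subseteq U$ let $X_F=\sum_{j\in F}(y_j^2-\mathbb Ey_j^2)$. Given $F,F'\subseteq U$, let $D$ be the diagonal matrix with diagonal $\mathbf 1_F-\mathbf 1_{F'}$. Expanding in the signs,

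$$\begin{aligned}
\mathbb E(X_F-X_{F'})^2&=4\bar y^TDVD\bar y+2\sum_{a\ne b}(z_a^TDz_b)^2\\
&\le4\bar y^TDVD\bar y+2\operatorname{tr}(DVDV)\\
&\le4\kappa Z\big(\|D\bar y\|^2+\operatorname{tr}(DVD)\big)=4\kappa Z^2\,\nu(F\triangle F').
\end{aligned}$$

A polynomial $X$ of degree two in independent signs satisfies $\|X\|_p\le(p-1)\|X\|_2$ for $p\ge2$ [ODon14, Theorem 9.21]. For $p=4h$ both sides depend only on the joint laws of $8h$ signs. Hence

$$\|X_F-X_{F'}\|_{4h}\le8h\sqrt\kappa\,Z\,\nu(F\triangle F')^{1/2}. \tag{7}$$

Let $\mathcal N_0=\{\emptyset\}$. For $r\ge1$, (F2) gives a $4^{-r}$-net $\mathcal N_r$ of the supports of level $l$, with at most $(30\cdot4^r)^h$ members. Link each member of $\mathcal N_r$ to a member of $\mathcal N_{r-1}$ at distance at most $4^{1-r}$. For large $r$, each support is at distance zero from $\mathcal N_r$. So $X_{E_i}$ is a sum of increments along links, one for each $r$.

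The expected maximum of $M$ absolute values is at most $M^{1/p}$ times the largest of their $p$-norms. With (7), this gives

$$\mathbb E\max_i|X_{E_i}|\le\sum_{r\ge1}(30\cdot4^r)^{1/4}\,8h\sqrt\kappa\,Z\,2^{1-r}\le100\,h\sqrt\kappa\,Z.\qquad\diamondsuit$$

**Theorem 5.5.** *For patterns of height at most $h$ and $0<\eta\le1$, there is a $(1+\eta)$-approximation with running time $L^{\operatorname{poly}(h/\eta)}$.*

Proof - Take $\epsilon=1/\lceil20/\eta\rceil$ and $\sqrt\kappa=\epsilon^2/(1600h^4)$. For each candidate of Theorem 5.2, run the algorithm of Theorem 5.3, abandoning the candidate if the algorithm fails within its time bound. Evaluate $\varphi$ at all the points (6) and return the best point found.

Suppose the budget suffices, and consider the candidate for which $y^*$ satisfies (4). We have $\mathbb Ew_i(y)\ge\omega_i$ for each soft row. By (3), the event $w_i(y)<(1-\epsilon)\omega_i$ requires a deviation greater than $\epsilon W_{l(i)}/(2h)$. By Theorem 5.4 and Markov's inequality, the probability that this occurs for some soft row is at most

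$$h\cdot\frac{400h^3\sqrt\kappa}{\epsilon}=\frac\epsilon4 .$$

Also, $R(y)>(1+\epsilon)(1+7\epsilon)t$ has probability at most $1/(1+\epsilon)\le1-\epsilon/2$. Some sample point avoids both events. Its rigid rows cost nothing, so

$$\varphi(y)\le\frac{R(y)}{1-\epsilon}\le\frac{(1+\epsilon)(1+7\epsilon)}{1-\epsilon}\,t\le(1+10\epsilon)t .$$

It remains to make the points rational. An $LDL^T$ factorization gives each $z_a$ as a square root times a rational vector in the range of $V$. Replacing the square roots by rational approximations keeps $y$ in $\mathcal A$. At the good sample point the soft denominators are at least $(1-\epsilon)\omega_i$, so polynomially many binary places change its cost by at most $\epsilon t$. Finally, $11\epsilon\le\eta$. $\diamondsuit$

### 5.3 The hard patterns

Let $I_M$ be the identity matrix of order $M$, $J_M$ the matrix of ones, and $T_M$ the lower triangular matrix of ones. For $e\in\{0,1\}$, we write $[X,e]$ for the pattern $X$ followed by a constant last column $e$.

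Both reductions start from monotone one-in-three satisfiability, which is NP-complete [GaJo79]. Given triples of indices in $\{1,\dots,n_0\}$, with $n_0\ge3$, it asks for signs $\sigma_v=\pm1$ such that $\sigma_a+\sigma_b+\sigma_c+1=0$ for every triple.

**Theorem 5.6.** *Fix $e\in\{0,1\}$. If a hereditary class contains $[J_M-I_M,e]$ for all $M$, then $(1+1/(80n^2))$-approximation is NP-hard on it, even when all numerators and denominators in the input are polynomially bounded.*

Proof - Take $n=n_0+1$ unknowns $x_0,\dots,x_{n_0}$. For each $j$ write the equation $x_j=0$, with all its coefficients in $A$ free except that of $x_j$. Add the equation $x_a+x_b+x_c+x_0=0$ for each triple, and the equation $0^Tx=60n$, with all their coefficients in $A$ free. With last column $e$, this pattern is obtained from $[J_m-I_m,e]$ by deleting columns. The cost is

$$\sum_j\frac{x_j^2}{\|x\|^2-x_j^2+e}+\frac{\sum_{\text{triples}}(x_a+x_b+x_c+x_0)^2+3600n^2}{\|x\|^2+e}.$$

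Put $t_0=n/(n-1)$ and $t=t_0+1/(40n^2)$. If $\sigma$ is a satisfying assignment, the cost of $x=\lambda(1,\sigma)$ tends to $t_0$ as $\lambda\to\infty$. So the budget suffices.

Suppose there is no satisfying assignment, and let $x$ have cost at most $2$. Then $\|x\|^2+e\ge1800n^2$, so $\theta=e/\|x\|^2\le1/(1000n^2)$. Put $u=x/\|x\|$. The inequalities $u_j^2/(1-u_j^2+\theta)\le2$ give $u_j^2\le3/4$. Omitting $\theta$ from the denominators thus increases the cost by at most $8\theta$.

The function $s/(1-s)$ has second derivative at least $2$ on $[0,1)$. Expanding it at $s=1/n$, we see that the cost of $x$ is at least

$$t_0+\sum_j(u_j^2-1/n)^2+\sum_{\text{triples}}(u_a+u_b+u_c+u_0)^2-8\theta .$$

If some $|u_j^2-1/n|$ exceeds $1/(4n)$, the first sum is at least $1/(16n^2)$. Otherwise each $\sqrt n\,u_j$ is within $1/4$ of its sign. For some triple the four signs have a nonzero, hence even, sum, and that triple contributes at least $1/n$. In both cases the cost is at least $t_0+1/(20n^2)$, which exceeds $(1+1/(80n^2))t$. $\diamondsuit$

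**Theorem 5.7.** *Fix $e\in\{0,1\}$ and $\epsilon\in(0,1)$. If a hereditary class contains all $[I_M,e]$, or all $[T_M,e]$, then $m^{1-\epsilon}$-approximation is NP-hard on it. The same holds when $c_iy$ is replaced by its positive part in (1).*

Proof - We first build a system with an auxiliary pattern $P$. Write $x_0$ for the last coordinate of $y$, and let $N$ be a positive multiple of $3$. For each $v\in\{1,\dots,n_0\}$ and each multiple $a$ of $1/N$ in $[-2/3,2/3]$, take the four pairs of linear forms

$$(f,g)=(\pm x_0,\ x_v-ax_0),\qquad(f,g)=(\pm x_v,\ x_0-ax_v).$$

There are at most $8n_0N$ pairs. Each pair receives a new unknown $u$, two rows $\pm(u-g)$ with no free coefficient, and a row $f$ whose only free coefficient is that of $u$. Each triple receives two rows $\pm(x_a+x_b+x_c+x_0)$ with no free coefficient. Call the resulting matrix $C$. The pattern $P$ has at most one $1$ in each row and column, and none in the last column.

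To move into the given class, assign distinct positive integers $r(i)$ to the rows, and distinct positive integers $s(j)$ to the first $n$ columns. Choose them at most $M=m+n$, with $r(i)=s(j)$ exactly when $P_{ij}=1$, and put $s(d)=0$. Let $E$ be the corresponding submatrix of $[I_M,e]$ or $[T_M,e]$. Then $E\ge P$, and every additional $1$ of $E$ has $s(j)<r(i)$.

Let $\Gamma=4N^2d$. Our instance has pattern $E$ and coefficients $\Gamma^{r(i)-s(j)}C_{ij}$. At the point with coordinates $\Gamma^{s(j)}y_j$, its cost is

$$\sum_i\frac{(c_iy)^2}{\sum_jP_{ij}y_j^2+\theta_i},\qquad\text{where }0\le\theta_i\le\|y\|^2/\Gamma^2. \tag{8}$$

Given a satisfying assignment, take $x_0=1$, $x_v=\sigma_v$ and $u=g$. Each pair costs at most $9$, so the budget $t=72n_0N$ suffices.

Conversely, suppose that (8) is at most $N^2/12$, even with positive parts in the numerators. Rescale $y$ so that $x_0>0$ and $\max_{v\ge0}|x_v|=1$, and put $\zeta=\|y\|/\Gamma$. The rows without free coefficients in $P$ occur with both signs, so their residuals are at most $N\zeta$ in absolute value. Every coordinate of $y$ is then at most $2+N\zeta$ in absolute value. Hence $\Gamma\zeta\le d(2+N\zeta)$, which gives $\zeta\le1/N^2$. These residuals are therefore at most $1/N$.

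Fix $v\ge1$ and let $\alpha=\max(x_0,|x_v|)$. Suppose that $\min(x_0,|x_v|)\le2\alpha/3$. Then some pair has $f=\alpha$ and $|g|\le1/N$. Its unknown satisfies $|u|\le2/N$, so its row costs at least $\alpha^2N^2/5$. This is impossible when $\alpha\ge2/3$.

Applying this to an index with $\alpha=1$ shows that $x_0>2/3$. It then applies to every $v$, and gives $2/3<|x_v|/x_0<3/2$. So $x_v/x_0$ differs from its sign $\sigma_v$ by less than $1/2$. For each triple,

$$|\sigma_a+\sigma_b+\sigma_c+1|<\frac32+\frac3{2N}\le2 .$$

The left-hand side is even, so $\sigma$ is a satisfying assignment.

The ratio of the two bounds is $N/(864n_0)$, and $m=O(n_0N+n_0^3)$. Taking $N$ to be a sufficiently large polynomial in $n_0$ makes this ratio exceed $m^{1-\epsilon}$. $\diamondsuit$

Proof of Theorem 3.1 - Case 1 follows from (2) and Theorem 4.1.

In case 2, the scheme is Theorem 5.5. For the hardness we use the theorem on unavoidable submatrices [BaBo05]: for every $M$, a zero-one matrix with sufficiently many distinct rows contains $I_M$, $T_M$ or $J_M-I_M$, up to permutations of rows and columns. Apply it to the patterns of $\mathcal E$ without their last column. For large $M$, bounded height excludes the first two possibilities. Passing to a principal submatrix of at least half the order makes the last column constant. One value $e$ occurs for arbitrarily large orders, and so for all orders by heredity. Theorem 5.6 now applies.

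In case 3, the patterns without their last column contain arbitrarily large lower triangular submatrices with ones on the diagonal. Colour each pair of indices by the entry below the diagonal. Ramsey's theorem gives arbitrarily large principal submatrices equal to $I_M$ or $T_M$. We make the last column constant as before and apply Theorem 5.7. $\diamondsuit$

### 5.4 Systems of inequalities

For $Ax\le b$, the cost is (1) with $c_iy$ replaced by $(c_iy)^+$. Here far fewer patterns are tractable. Let $\gamma(E)$ be the smaller of the number of rows and the number of nonzero columns of $E$.

**Theorem 5.8.** *Consider systems of inequalities with patterns in a hereditary class $\mathcal E$. If $\gamma$ is bounded on $\mathcal E$, there is an approximation scheme. Otherwise there is no polynomial-time approximation within any constant factor, unless P = NP.*

Proof - Theorem 5.1 and its proof remain valid with $(c_iy)^+$ in place of $|c_iy|$, and $c_iz\le0$ in place of $c_iz=0$.

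Suppose the number of rows is bounded. In the proof of Theorem 4.1, treat each row as a group with numerator $r_i^2$, and add the equation $r_i=c_iy+q_i^2$ in new variables $r_i,q_i$. This solves the exact problem. The linear system in the proof of Theorem 5.1 converts the algebraic solution into a rational approximate one.

Suppose the number of nonzero columns is bounded. For each of them, guess the sign $\sigma_j$ of $y_j^*$ and a number $a_j$, zero or a power of $1+\epsilon$, with $a_j\le|y_j^*|\le(1+\epsilon)a_j$. Minimize $\sum_i((c_iy)^+)^2/w_i(a)$ subject to $y_d=1$ and $\sigma_jy_j\ge a_j$, where a row with $w_i(a)=0$ becomes the constraint $c_iy\le0$. This is a convex quadratic program. For the right guess its solution has cost at most $(1+\epsilon)^3t$.

Now let $\gamma$ be unbounded. If the height is unbounded, Theorem 5.7 applies as above. Otherwise, a bounded number of rows cover all the nonzero columns. So there are patterns with arbitrarily many rows in which one row has arbitrarily many free coefficients in $A$. Keep only those columns of $A$. By the bipartite Ramsey theorem, we may take the other rows to be constant on $A$ and constant in the last column. Thus $\mathcal E$ contains explicit patterns of every size whose first row is free throughout $A$.

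Brieden [Brie02] proved that $\rho=\max\{\|x\|^2:Bx\le q\}$, for a rational polytope, cannot be approximated within any constant in polynomial time unless P = NP. By scaling, assume $\rho\ge1$. Hoffman's bound [Hoff52] gives a computable $K$ of polynomial size such that $K\|(Bx-q)^+\|$ is at least the distance $\delta(x)$ from $x$ to the polytope. Consider the system

$$0^Tx\le-1,\qquad KBx\le Kq,$$

with one of the patterns just found. A point attaining $\rho$ costs at most $1/\rho$. On the other hand, every $x$ costs at least

$$\frac{1+\delta(x)^2}{1+\|x\|^2}\ge\frac{1+\delta(x)^2}{1+2\rho+2\delta(x)^2}\ge\frac1{3\rho}.$$

A constant factor approximation, run on polynomially many budgets $2^{-j}$, would therefore estimate $\rho$ within a constant factor. $\diamondsuit$

## 6 Conclusion and further work

We have classified the TLS with fixed coefficients over all hereditary classes of patterns. Unless P = NP, exact solution in polynomial time extends from Demmel's patterns of rank one to the patterns of bounded rank, and no further. Approximation to any fixed relative accuracy extends to the patterns of bounded height, and beyond them no constant factor can be guaranteed. For inequalities, the boundary of approximability is given by the parameter $\gamma$.

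The algorithms establish polynomial bounds, but their exponents are large. It would be useful to know whether the scheme of Theorem 5.5 can run in time $f(h,\eta)L^{O(1)}$. The reduction for triangular patterns uses coefficients of exponential magnitude, so the classification may be finer for data of polynomial magnitude. The exact problem for inequalities with bounded $\gamma$, and the other matrix norms considered in [AmBa05], also remain to be classified.
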